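Claude

*Autonomous unpublished manuscript*

UDC 517.978.4+510.5

# On the size of the gap in linear evasion problems on an infinite interval

In a programmed pursuit-evasion game, the target can be evaded forever exactly when the infinite value of the game survives some enlargement of the target. We study how thin this enlargement may have to be. We construct an autonomous linear system with a rational matrix and rational polytopes of controls, whose target is a quadrant or, alternatively, a subspace of codimension two. From a certain computable initial state evasion is possible, but every admissible width of the enlargement is eventually below $2^{-g(n)}$ for each hyperarithmetical function $g$. The evasion set of this system is not Borel. Neither effect occurs in linear games whose target is a half-space or a hyperplane.

*Keywords:* evasion on an infinite interval, roughness of the value, linear differential game, hyperarithmetical function, analytic set.

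**Introduction.**

A guarantee in a control problem is of little use unless it survives small errors. On a bounded time interval compactness provides this: a compact bundle of motions that misses a closed target misses it by a positive distance. The half-line is more delicate. Krasovskii and Subbotin [1, p. 261] gave a system in which the target can be evaded for any prescribed time, but not forever.

Khlopin [2] studied this effect by extending the game to a projective limit of its truncations. Evasion for all time is possible in the extension if and only if the infinite value of the original game is *rough*, that is, persists when the target is replaced by some neighbourhood of it. For programmed relaxed controls the extension is the game itself. A successful evader therefore has a gap between the motion and the target. As noted in [2], the gap may tend to zero, and the theorem does not estimate it.

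We show that no effective estimate exists, even for the linear games of Pontryagin and Mishchenko [3], played here in programmed controls. For linear games with computable data the picture is as follows.

- If the target is a half-space or a hyperplane, some gap is computable from the halting problem. An example with a non-polyhedral control set shows that this is best possible.
- If the target is given by two linear inequalities or two linear equations, every gap can be eventually below every hyperarithmetical bound. One rational polyhedral system, with varying computable initial state, is the worst case up to a computable change of time.
- For any target, some gap is computable from Kleene's $\mathcal O$.

The same threshold separates Borel from possibly non-Borel evasion sets. Our main system has a large dimension, which is not estimated, and its initial states are not rational.

The closest earlier results concern decidability. Ibragimov, Khoussainov and Pauly [4] proved $\Pi^0_2$-completeness of evasion for prescribed computable controls. Counter machines give undecidability of reachability among several polyhedral obstacles [5]. Reachability in linear systems is studied in [6, 7]. I know of no earlier noncomputability result for the gap in linear games.

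Several ideas below are classical. They are the simulation of counter machines [8, 5], the use of infinite runs to reach the level $\Sigma^1_1$ [9], the big-$M$ encoding of disjunctions, and the uniqueness of extremal controls. The interlaced approximations in Theorem 2 go back to Khintchine's singular pairs [10]. A topological precursor of Theorem 3 is Urysohn's non-Borel set of accessible points [11].

**Definitions and notation.**

Put $\mathbf T=[0,\infty)$ and $\mathbb N=\{0,1,\dots\}$. Distances are taken in the maximum norm unless stated otherwise. A *box* is a product of compact intervals with rational ends; one-point intervals are allowed.

A set $\mathcal D\subset\mathbb N^{\mathbb N}$ is $\Sigma^1_1$ if it is the projection of the set of infinite branches of a decidable tree on $\mathbb N\times\mathbb N$. A function $\mathbb N\to\mathbb N$ is *hyperarithmetical* if its graph is $\Delta^1_1$. This class contains every function computable from a finite iterate of the halting problem. We use four standard facts.

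(F1) Every nonempty $\Sigma^1_1$ set of functions has a member computable from the complete $\Pi^1_1$ set $\mathcal O$ (Kleene's basis theorem [12, Ch. III]).

(F2) There is a partial function $\psi(e,j)$ with $\Pi^1_1$ graph such that every hyperarithmetical function equals some $\psi(e,\cdot)$. This is Kreisel's uniformization theorem [12, Ch. II] applied to a universal $\Pi^1_1$ set.

(F3) Every computable function is computed by a finite program acting on finitely many counters by increments, decrements and zero tests [8].

(F4) The analytic subsets of $[0,1]$ are the projections of closed subsets of $[0,1]\times\mathbb N^{\mathbb N}$, and some of them are not Borel [13, §14].

**The game problem.**

Consider the system
$$\dot x=Ax+u+v,\qquad x(0)=x_0,\quad u\in P,\quad v\in Q,\tag{1}$$
with nonempty convex compact sets $P,Q\subset\mathbb R^m$ and a nonempty closed target $M\subset\mathbb R^m$. The evader announces a measurable control $v(\cdot)$. The pursuer then picks a motion from the bundle $\Phi(x_0,v)$ generated by all measurable $u(\cdot)$. Relaxed controls act in (1) only through their barycentres, so this is a case of the game in the last section of [2].

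Define the *clearance*
$$r(x_0,v,t)=\min\{\operatorname{dist}(x(s),M):\ x\in\Phi(x_0,v),\ s\le t\}.$$
We usually omit $x_0$. The evader's controls form a compact metrizable space in the weak-* topology, and $r$ is jointly continuous.

Following [2], write $C_M=\infty$ if for each $t$ some $v$ has $r(v,t)>0$. This value is *exact* if one $v$ serves for all $t$. We call such a control *evading*, and denote by $E$ the set of initial states that admit one. The value is *rough* if it stays infinite for some closed neighbourhood of $\mathbf T\times M$ taken as the target. A *gap* is a continuous nonincreasing function $\varepsilon:\mathbf T\to(0,\infty)$ for which this neighbourhood can be
$$\{(t,x):\operatorname{dist}(x,M)\le\varepsilon(t)\}.$$

The next lemma is [2, Proposition 1] in our notation.

**Lemma 1.** *Exactness, roughness and the existence of a gap are equivalent. For each gap $\varepsilon$, some evading control satisfies $r(v,\cdot)\ge\varepsilon$.*

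*Proof.* If $v$ is evading, then $r(v,\cdot)/2$ is a gap. If the bundle of $v_n$ misses a neighbourhood of the target on $[0,n]$, then the bundle of any limit point of $(v_n)$ misses the interior of that neighbourhood forever. ∎

The data of the game are *computable* if $A$, $x_0$ and $\operatorname{dist}(\cdot,M)$ are computable, and $P,Q$ can be effectively approximated by rational polytopes in the Hausdorff metric. In that case quantities such as
$$\max_v\min_{n\le N}\big(r(v,n)-c_n\big),\qquad c_n\in\mathbb Q,\tag{2}$$
are uniformly computable reals. Indeed, on a bounded interval, step controls with values in finite nets approximate all motions with a known error.

**What can always be guaranteed.**

**Theorem 1.** *(a) The set $E$ is analytic. If the data are computable and $x_0\in E$, then*
$$\mathcal G=\{f\in\mathbb N^{\mathbb N}:\ \exists v\ \forall n\ \ r(v,n)\ge2^{-f(n)}\}$$
*is a nonempty $\Pi^0_1$ set, and some gap is computable from $\mathcal O$.*

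*(b) Let $M$ be a half-space or a hyperplane. Then $E$ is an $F_{\sigma\delta}$ set. If the data are computable and $x_0\in E$, then some gap is computable from the halting problem.*

*Proof.* (a) The set $E$ is the projection of the $G_\delta$ set $\{(x_0,v):\forall n\ r(x_0,v,n)>0\}$. By compactness, $f\in\mathcal G$ if and only if (2) is nonnegative for $c_n=2^{-f(n)}$ and all $N$. This is a $\Pi^0_1$ condition. Each $f\in\mathcal G$ computes a gap, namely the piecewise linear function with $\varepsilon(n)=\frac12\min_{k\le n+1}2^{-f(k)}$. Now apply (F1).

(b) A hyperplane gives the same clearance as the closed half-space beyond it. So let $M=\{h\le0\}$, with $h$ affine and $\operatorname{dist}(\cdot,M)=\max(h,0)$. The function
$$\varphi(x_0,v,t)=\min_{x\in\Phi(x_0,v)}h(x(t))$$
is continuous, and it is affine in $v$.

Let $E_{n,k}$ consist of the states from which some control gives $\varphi\ge0$ on $\mathbf T$ and $\varphi\ge2^{-k}$ on $[0,n]$. These sets are closed, and $E\subset\bigcap_n\bigcup_kE_{n,k}$. Conversely, suppose $v_n$ witnesses $x_0\in E_{n,k_n}$ for each $n$. Then $v=\sum_n2^{-n-1}v_n$ has $r(v,n)\ge2^{-n-1-k_n}$, so the inclusion is an equality.

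For computable data, compactness shows as in (a) that $x_0\in E_{n,k}$ is a $\Pi^0_1$ property of $(n,k)$. Hence the halting problem computes a suitable sequence $k_n$, and with it a member of $\mathcal G$. ∎

Both of our lower bounds use unstable oscillators to dictate part of the evader's control.

**Lemma 2.** *For $\nu$ in a finite set of positive numbers, let $\dot W_\nu=\nu(1+i)W_\nu+\sigma_\nu(t)$ with $\sigma_\nu$ bounded and measurable. Put $D_\nu=W_\nu(0)+\int_0^\infty e^{-\nu(1+i)t}\sigma_\nu(t)\,dt$. Then*
$$W_\nu(t)=D_\nu e^{\nu(1+i)t}-\int_0^\infty e^{-\nu(1+i)s}\sigma_\nu(t+s)\,ds.\tag{3}$$
*If some $D_\nu\neq0$, then $\liminf_{t\to\infty}t^{-1}\operatorname{Re}\sum_\nu W_\nu(t)=-\infty$.*

*Proof.* Formula (3) is variation of constants, and its integral term is bounded. Take the largest $\nu$ with $D_\nu\ne0$, and the times at which $D_\nu e^{i\nu t}$ is a negative real number. ∎

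**Example 1.** The halting problem in Theorem 1(b) cannot be replaced by a weaker oracle.

Let $b_s(k)$ be $k$ plus the largest halting time not exceeding $s$ among the Turing machines $0,\dots,k$, with $\max\varnothing=0$. Put $b(k)=\lim_sb_s(k)$ and $m_k=2^{-b(k)}$. Let $\zeta(t)=(e^{it},e^{i\sqrt2t})$, and let $K\subset\mathbb C^2\times\mathbb R$ be the closure of the set of points
$$\big(\zeta(\pi k+\pi j2^{-s}),z\big),\qquad k,s,j\in\mathbb N,\quad j\le2^s,\quad 0\le z\le2^{-b_s(k)}.$$
The points with $k,s\le n$, together with the torus at height $z=0$, approximate $K$ within $O(2^{-n})$. Thus $\operatorname{co}K$ is computable.

Let $t/\pi\in(k,k+1)$ be non-dyadic. If listed points converge to $(\zeta(t),z)$ with $z>0$, then their times are bounded. Since $\zeta$ is injective, these times converge to $t$, and so $s\to\infty$. It follows that the fibre of $K$ over $\zeta(t)$ is $[0,m_k]$. The same holds for $\operatorname{co}K$, because $\zeta(t)$ is an extreme point of the bidisc.

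With controls $(v_1,v_{\sqrt2},z)\in\operatorname{co}K$ and no pursuer, consider
$$\ddot y=-y+z,\qquad \dot W_\nu=\nu(1+i)W_\nu+v_\nu-e^{i\nu t}\quad(\nu=1,\sqrt2).$$
Take $y(0)=m_0$ and $\dot y(0)=W_\nu(0)=0$. Generate $e^{i\nu t}$ by further state variables. The target is the half-space $y+\operatorname{Re}\sum W_\nu\le0$.

Since $y=O(t)$, Lemma 2 shows that an evading control has
$$0=\operatorname{Re}D_\nu=\int_0^\infty e^{-\nu t}\big(\operatorname{Re}(v_\nu e^{-i\nu t})-1\big)\,dt.$$
Hence $v_\nu=e^{i\nu t}$ almost everywhere. Therefore $W_\nu\equiv0$, $y>0$, and $z\le m_k$ almost everywhere on $[k\pi,(k+1)\pi]$. This gives
$$y(k\pi)+y((k+1)\pi)=\int_0^\pi z(k\pi+s)\sin s\,ds\le2m_k.$$
By Lemma 1, every gap satisfies $\varepsilon(k\pi)\le2^{1-b(k)}$. It thus bounds all halting times and computes the halting problem.

Gaps do exist. The control $v_\nu=e^{i\nu t}$, $z=(m_k+m_{k+1})/2$ on $[k\pi,(k+1)\pi]$ moves $y$ monotonically from rest at $m_k$ to rest at $m_{k+1}$.

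**An auxiliary discrete problem.**

A *scheme* consists of a point $\eta_0\in\mathbb Q^d$ and a bounded set $R\subset\mathbb R^2\times\mathbb R^d\times\mathbb R^d$. We require $R$ to be a finite union of sets, each given by finitely many strict rational linear inequalities.

A *$\theta$-chain* is a finite or infinite sequence $\eta_0,\eta_1,\dots$ with $(\theta,\eta_n,\eta_{n+1})\in R$ at each step. Its *margin* $\mu_n>0$ is the $\ell^1$-distance from this triple to the complement of $R$.

**Lemma 3.** *Let $F_0,F_1,\dots$ be a computable sequence of boxes in $\mathbb R^4$. There are a scheme and a computable function $T:\mathbb N\to\mathbb N$ with the following properties for every $\theta\in[0,1]^2$.*

*(i) If $J\le\infty$, $\beta\in(0,1)^2$ and $(\theta,\beta)\notin F_j$ for all $j<J$, then there is a $\theta$-chain with at least $J$ steps.*

*(ii) For each infinite $\theta$-chain there is $\beta\in(0,1)^2$ with $\operatorname{dist}((\theta,\beta),F_j)\ge\min_{n<T(j)}\mu_n$ for all $j$.*

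*Proof.* Write $z=(\theta,\beta)$. Each $F_j$ is given by eight inequalities $az_i+b\le0$ with integers $a\neq0$ and $b$.

We use a counter program with one instruction at each integer label. Besides the instructions of (F3), allow a free choice between two labels, an instruction *check*, and instructions *feed $\ell$*. Here $\ell=a'z_i+b'$ with $a',b'\in\{-1,0,1\}$. Check and feed leave the counters unchanged and pass to a specified label.

By (F3) there is such a program that works in rounds $j=0,1,\dots$ as follows. It chooses one of the eight inequalities of $F_j$. Using binary expansions, it writes $az_i+b=\sum_{l<k}2^l\ell_l$. It feeds $\ell_0,\dots,\ell_{k-1}$ in this order and ends the round with a check. We arrange that the very first instruction is not a feed. There are finitely many runs through round $j$, so their lengths have a computable bound $T(j)$.

Along a run, define an accumulator $s_n^*$, initially zero. Feed replaces $s^*$ by $(s^*+\ell(z))/2$, check resets it to zero, and other instructions preserve it. Since $|a|<2^k$, on arrival at the check of round $j$ we have
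$$s^*=2^{-k}(az_i+b)\le\operatorname{dist}(z,F_j).\tag{4}$$

The vector $\eta$ has a coordinate $q$, a pair $c^-,c^+$ for each counter, vectors $\beta^-,\beta^+\in\mathbb R^2$, and a coordinate $s$. In $\eta_0$ take $q$ equal to the initial label, $c^\pm=1$, $\beta^-=(0,0)$, $\beta^+=(1,1)$ and $s=0$. To each transition $\lambda\to\lambda'$ of the program attach the following inequalities between $\eta$ and its successor $\hat\eta$.

1. $|q-\lambda|<\frac12$, $|\hat q-\lambda'|<\frac12$, and $\beta^-<\hat\beta^-<\hat\beta^+<\beta^+$ coordinatewise.
2. $\hat c^-<\varrho c^-$ and $\hat c^+>\varrho c^+$, where $\varrho=\frac12,2,1$ for a counter that is incremented, decremented or unchanged, respectively. For a tested counter, also require $c^->\frac12$ on the zero branch and $c^+<1$ on the other branch.
3. $\hat s<(s+\ell^-)/2$ for feed, $\hat s<0<s$ for check, and $\hat s<s$ otherwise. Here $\ell^-$ is obtained from $\ell$ by replacing a term $+\beta_i$ with $\beta_i^-$, and a term $-\beta_i$ with $-\beta_i^+$.

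Let $R$ be the union of these sets, intersected with a large open cube.

(ii) Take an infinite chain. By induction, its transitions form a run of the program, and each true counter value $c$ satisfies $c^-\le2^{-c}\le c^+$. The nested rectangles $[\beta_n^-,\beta_n^+]$ have a common point $\beta\in(0,1)^2$. For this point $s_n\le s_n^*$, again by induction.

If step $n$ is the check of round $j$, then replacing $s_n$ by zero takes the triple out of $R$. Thus $\mu_n\le s_n\le s_n^*$, and (4) applies.

(i) In each round $j<J$ choose an inequality that $z$ violates. Then $s^*>0$ at each of these checks. For $n\ge1$ let $q_n$ be the current label, and put
$$c_n^\pm=\Big(1\pm\frac n{2n+2}\Big)2^{-c},\qquad s_n=s_n^*-e_n,\qquad\beta_n^\pm=\beta\pm(\kappa_n,\kappa_n).$$
Choose $e_n>0$ strictly increasing within each round and smaller than $s^*$ at that round's check. Choose $\kappa_n\in(0,e_n/2]$ strictly decreasing, with $\beta_1^\pm\in(0,1)^2$.

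The feed inequality holds because $(e_n+\kappa_n)/2<e_{n+1}$. The other inequalities are immediate. All coordinates except $q$ have modulus at most $4$, so one cube serves for all these chains. ∎

Next we put a scheme into a form that oscillators can read. For real variables $B,\xi_1,\xi_2,\dots$ write $S_I=B+\sum_{k\in I}\xi_k$. A *test* is a condition $S_I\notin J$, where $J$ is $[0,1]$ or a closed half-line with a rational end.

**Lemma 4.** *For each scheme there is a finite list of tests in $B$, the coordinates of $\xi=(\theta,\eta,\hat\eta)$ and auxiliary variables, with two properties. If all tests hold, then $\xi\in R$. For every $\xi\in R$, all tests hold with $B=0$ and some auxiliary values from a fixed bounded set.*

*Proof.* Write $R=\bigcup_{i=1}^n\{\ell_{ij}>0\text{ for all }j\}$, scaled so that $|\ell_{ij}|<1$ on $R$. Introduce variables $w_i$, put $b_i=B+w_i$, and require
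$$b_i\notin[0,1],\qquad\sum_ib_i<n,\qquad\ell_{ij}+b_i>0.$$
These conditions force some $b_i<0$, and hence $\xi\in R$. Conversely, if $\xi$ lies in the $i$th piece, take $b_i$ slightly below $0$ and the others slightly above $1$.

The first conditions are already tests. Each remaining inequality, after clearing denominators, reads $\sum X_i>\sum Y_j+c$. Here the $X_i,Y_j$ are variables, possibly repeated and possibly equal to $B$. Introduce fresh variables $X_i'<X_i$ and $Y_j'>Y_j$, and impose the inequality on them instead.

A condition $X'<B$ is equivalent to the existence of $w$ with $B+w>0$ and $X'+w<0$. The first of these is a test. Treat $Y'>B$ symmetrically.

What remains are inequalities $\sum_I\xi_k>\sum_{I'}\xi_k+c$, with auxiliary variables now counted among the $\xi_k$. Each is equivalent to the existence of $w$ satisfying the two tests
$$S_I+w>c,\qquad S_{I'}+w<0.$$
Every new variable can be chosen within $1$ of a fixed affine function of earlier ones, which gives boundedness. ∎

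**Realization by a linear system.**

**Proposition 1.** *Let $M$ be either $\{x_1\le0,\ x_2\le0\}$ or $\{x_1=x_2=0\}$. For every scheme there are a system (1), with rational $A$ and rational polytopes $P,Q$, and an injective affine map $\theta\mapsto x_0(\theta)$ with computable coefficients, such that for $\theta\in[0,1]^2$:*

*(i) a $\theta$-chain with $n\le\infty$ steps yields a control with $r(x_0(\theta),v,t)>0$ for $t<n\pi$;*

*(ii) an evading control $v$ from $x_0(\theta)$ yields an infinite $\theta$-chain with $\mu_n\ge r(v,(n+1)\pi)$.*

*For the quadrant one can take $P=\{0\}$.*

*Proof.* We treat the quadrant first.

*Registers.* Take real variables $\xi_k$ indexed by $K=K_*\sqcup K_0\sqcup K_1$. The set $K_*$ holds $\theta$. Each bank $K_0,K_1$ has room for a vector $\eta$ and for the auxiliary variables of Lemma 4. Let $\mathcal T_e$, $e=0,1$, be the list from that lemma, with $\eta$ read from $K_{1-e}$ and with $\hat\eta$ and the auxiliary variables read from $K_e$.

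Initially $K_1$ holds $\eta_0$, and the remaining bank entries are zero. To *follow a chain* means that at stage $n$ we write $\eta_{n+1}$ and its auxiliary values into bank $n\bmod2$, with $B=0$. All values so obtained, including the initial ones, satisfy $\sum|\xi_k|<\Lambda$ for one integer $\Lambda$. Add to both lists the tests $-\Lambda<S_I<\Lambda$ for all $I\subset K$. Let $n_0$ be the resulting length of each list.

Choose distinct odd primes $p_k$, $k\in K$, and put
$$N=4n_0\prod_kp_k,\qquad L=2\Lambda\max_kp_k,\qquad\Lambda'=\Lambda+5L|K|.$$
In every test, shorten a forbidden half-line to a segment with the same finite end and the same intersection with $[-\Lambda',\Lambda']$.

*Dynamics.* The states $z_k,W_\nu\in\mathbb C$ and $\chi\in\mathbb R$ obey
$$\dot z_k=i\frac N{p_k}z_k+Lv_k,\qquad\dot W_\nu=\nu(1+i)W_\nu+\sigma_\nu\quad(\nu=1,2,N),\qquad\dot\chi=\sigma_N.$$
The controls range over the rational polytope given by $\sigma_\nu\in[-1,1]$, $v_k=0$ for $k\in K_*$, and
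$$|\operatorname{Re}v_k|,\ |\operatorname{Im}v_k|\le\min\{1+(-1)^e\sigma_1,\ 1+\sigma_2\}\qquad(k\in K_e).\tag{5}$$

Call $\sigma_\nu^*(t)=\operatorname{sign}\sin\nu t$ the *clock*. Take $\chi(0)=0$, and choose $W_\nu(0)$ so that $D_\nu=0$ in Lemma 2 when $\sigma_\nu=\sigma_\nu^*$. Under the clock three things hold.

- By (3), $\Omega(t)=\operatorname{Re}\sum W_\nu(t)$ is a fixed computable, Lipschitz, $2\pi$-periodic function.
- The value $\chi(t)$ is the distance from $t$ to the nearest *node* $t_j=2\pi j/N$.
- By (5), during stage $n$, that is on $[n\pi,(n+1)\pi]$, the amplitude $a_k=e^{-iNt/p_k}z_k$ can change only if $k$ is in bank $n\bmod2$, and only in the first half of the stage.

*Reading the registers.* Define
$$B=\sum_k\operatorname{Re}a_k,\qquad\xi_k=\operatorname{Re}\big(a_k(e^{2\pi i/p_k}-1)\big),\qquad Z=\operatorname{Re}\sum_kz_k.$$
If $j\equiv1\pmod{p_k}$ for $k\in I$ and $j\equiv0\pmod{p_k}$ for $k\notin I$, then
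$$Z(t_j)=S_I.\tag{6}$$
Prescribed values $\xi_k$, with $B=0$, are represented by
$$a_k=-i\xi_k/\sin(2\pi/p_k).\tag{7}$$
Use (7) to set $z_k(0)$.

The interval $[e\pi+\pi/2,(e+1)\pi)$ contains $n_0\prod p_k$ consecutive nodes. By the Chinese remainder theorem, each test of $\mathcal T_e$ can be given its own node there at which (6) holds. Repeat this assignment with period $2\pi$.

*The target.* Choose real $2\pi$-periodic trigonometric polynomials $g_1,g_2$ by interpolation. At the node of a test $S_I\notin[c_1,c_2]$ require $g_1+\Omega=-c_2$ and $g_2+\Omega=c_1$. At all other nodes require $g_1+\Omega=g_2+\Omega=1$. Each $g_i$ is the output of its own uncontrolled oscillators, with integer frequencies and computable initial values. Put
$$y_1=Z+g_1+\operatorname{Re}\sum W_\nu+L'\chi,\qquad y_2=-Z+g_2+\operatorname{Re}\sum W_\nu+L'\chi,$$
where the integer $L'$ is fixed below.

These are independent rational linear forms in the state. A rational change of basis makes them the first two coordinates. The distance to $M$ is then $\max(y_1,y_2,0)$.

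Under the clock, $(y_1,y_2)=(S_I-c_2,\ c_1-S_I)$ at a test node. So the distance to $M$ there equals the distance from $S_I$ to $[c_1,c_2]$. At other nodes $(y_1,y_2)=(1+Z,1-Z)$, and the distance is at least $1$.

*Proof of (i).* Use the clock and follow the chain, representing values by (7). Then $|a_k|\le\Lambda p_k$, so each required change $\Delta a_k$ has modulus at most $L$. It is made in half a stage by the admissible control $v_k=2\Delta a_ke^{iNt/p_k}/(\pi L)$. All tests hold, so the motion is outside $M$ at the nodes.

On all such motions the functions $\pm Z+g_i+\Omega$ have a common Lipschitz constant, which does not depend on $L'$. Take $L'$ larger than this constant. Then $y_i(t)\ge y_i(t_j)$ for the node $t_j$ nearest to $t$, so the motion also misses $M$ between nodes.

*Proof of (ii).* Under any control, $Z$ and $\chi$ are $O(t)$. If some $D_\nu\ne0$, Lemma 2 makes $y_1$ and $y_2$ simultaneously negative. An evading control therefore satisfies
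$$0=\operatorname{Im}D_\nu=\int_0^\infty e^{-\nu t}\big(|\sin\nu t|-\sigma_\nu\sin\nu t\big)\,dt,$$
so it agrees with the clock almost everywhere.

Suppose that all $|S_I|<\Lambda$ at the start of stage $n$, as holds for $n=0$. During the stage each amplitude changes by at most $\sqrt2\pi L<5L$. Hence $|S_I|\le\Lambda'$ in the second half, where the amplitudes are constant. In this range the shortened tests agree with the original ones.

Thus every test of $\mathcal T_{n\bmod2}$ holds, with $S_I$ at distance at least $r=r(v,(n+1)\pi)$ from its forbidden set. In particular $|S_I|<\Lambda$ again, and the induction continues.

Let $\eta_{n+1}$ be the vector held in bank $n\bmod2$ at the end of the stage. Changing $(\theta,\eta_n,\eta_{n+1})$ by less than $r$ in $\ell^1$ changes each $S_I$ by less than $r$. By Lemma 4 the changed triple lies in $R$. This proves (ii).

*The subspace.* Note that $y(0)=(1,1)$. Choose an integer $H$ with $|\dot y_i|\le He^{Ht}$ for all controls and all $\theta\in[0,1]^2$. Add a pursuer
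$$\dot\omega=H\omega+u,\qquad\omega(0)=0,\quad u\in[0,H]^2,$$
and take $y+\omega$ as the first two coordinates. At time $t$ the vector $\omega$ ranges over $[0,e^{Ht}-1]^2$, while $-y_i(t)\le e^{Ht}-1$. Therefore
$$\min_\omega\|y(t)+\omega(t)\|=\max(y_1(t),y_2(t),0),$$
and the clearance is the same as for the quadrant. ∎

**The lower bound.**

We now fix one system for each of the two targets. Let $G_1,G_2,\dots$ be a computable list of all boxes in $\mathbb R^3$, each repeated infinitely often. For $n=1,2,\dots$ in turn, list the boxes $I\times G_n$, where $I$ runs over those intervals of the $n$th stage of the Cantor set whose $n$th ternary digit is $2$. Apply Lemma 3 to this list, and then Proposition 1. Call the result the *universal system*.

For $\Gamma\subset\{1,2,\dots\}$ and $\alpha\in[0,1]$, let $x_0(\Gamma,\alpha)$ be the initial state with $\theta=(2\sum_{n\in\Gamma}3^{-n},\alpha)$. The first coordinate of $\theta$ lies in a listed interval of stage $n$ exactly when $n\in\Gamma$. Put
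$$U(\Gamma,\alpha)=\{\beta\in(0,1)^2:\ (\alpha,\beta)\notin G_n\text{ for all }n\in\Gamma\}.$$
Lemma 3 and Proposition 1 give the following, with a computable function $T_1$ independent of $\Gamma$ and $\alpha$.

(A) If $U(\Gamma,\alpha)\ne\varnothing$, then $x_0(\Gamma,\alpha)\in E$.

(B) For each evading control $v$ from $x_0(\Gamma,\alpha)$ there is $\beta\in U(\Gamma,\alpha)$ with $r(v,T_1(n))\le\operatorname{dist}((\alpha,\beta),G_n)$ for all $n\in\Gamma$.

(C) If no finite family of boxes $G_n$, $n\in\Gamma$, covers $\{\alpha\}\times(0,1)^2$, then $C_M=\infty$ at $x_0(\Gamma,\alpha)$.

**Theorem 2.** *For either universal system there is a computable strictly increasing $\tau:\mathbb N\to\mathbb N$ with the following property. For every nonempty $\Sigma^1_1$ set $\mathcal D\subset\mathbb N^{\mathbb N}$ there is a computable state $x_0\in E$ such that each evading control $v$ from $x_0$ satisfies, for some $f\in\mathcal D$,*
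$$r(v,\tau(j))\le2^{-f(j)}\qquad\text{for all }j.$$

*Proof.* Code pairs by a computable bijection with $\langle a,b\rangle\ge a$. This turns the tree defining $\mathcal D$ into a decidable tree $\mathcal S$ on $\mathbb N$. It has an infinite branch, and each infinite branch majorizes a member of $\mathcal D$.

Take $\alpha=0$ and identify a planar box $G$ with $\{0\}\times G$. Put
$$\delta_j(\beta)=\min_{i=1,2}\operatorname{dist}(\beta_i,2^{-j}\mathbb Z).$$
We select boxes of two kinds.

1. The segments $\{\beta\in[0,1]^2:\beta_i=a2^{-j}\}$ with integer $0\le a\le2^j$. We say that these have level $j$.
2. The boxes $G$ for which there are $n$ and integers $b_0,\dots,b_{n-1}$ such that $\delta_j>2^{-b_j}$ on $G$ for all $j<n$, while no string $s\in\mathcal S$ of length $n$ has $s(j)<b_j$ for all $j<n$.

The first family is decidable and the second is computably enumerable. Put $n\in\Gamma$ if $G_n$ is of the first kind, or is enumerated into the second family within $n$ steps. Then $\Gamma$ is decidable, so $x_0=x_0(\Gamma,0)$ is computable. Because of the repetitions in the list, $\Gamma$ selects exactly the boxes of these two kinds.

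We claim that a point $\beta\in(0,1)^2$ lies in $U(\Gamma,0)$ if and only if both its coordinates are non-dyadic and some infinite branch $h$ of $\mathcal S$ satisfies
$$\delta_j(\beta)\le2^{-h(j)}\qquad\text{for all }j.\tag{8}$$
Boxes of the first kind remove exactly the points with a dyadic coordinate. If (8) holds and $\beta$ lies in a box of the second kind, then $h(j)<b_j$ for all $j<n$, a contradiction.

Conversely, let $\beta$ have non-dyadic coordinates, and suppose no branch satisfies (8). Let $b_j$ be the least integer with $\delta_j(\beta)>2^{-b_j}$. The strings of $\mathcal S$ with $s(j)<b_j$ throughout form a finitely branching tree with no infinite branch. By König's lemma it has no string of some length $n$. By continuity of the $\delta_j$, a small box around $\beta$ is of the second kind. This proves the claim.

Next we show that $U(\Gamma,0)$ is nonempty. Fix a branch $h$. Choose integers $0=n_0<n_1<\cdots$ with $n_{k+2}>h(j)$ for all $j<n_{k+1}$, and put
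$$\beta_1=\sum_{k\ge0}2^{-n_{2k+1}},\qquad\beta_2=\sum_{k\ge1}2^{-n_{2k}}.$$
Both numbers have infinitely many binary zeros and ones, so they are non-dyadic. If $n_k\le j<n_{k+1}$, one of them has no ones in positions $j+1,\dots,n_{k+2}-1$. Hence $\delta_j(\beta)\le2^{1-n_{k+2}}\le2^{-h(j)}$. By (A), $x_0\in E$.

Finally, choose a computable strictly increasing $\tau$ such that $\tau(j)\ge T_1(n)$ whenever $n$ is the first index of a segment of level $j$. This choice does not depend on $\mathcal D$. For any evading control, (B) and the claim give a point $\beta$ and a branch $h$ with
$$r(v,\tau(j))\le\delta_j(\beta)\le2^{-h(j)}\qquad\text{for all }j.$$
The branch $h$ majorizes a member of $\mathcal D$. ∎

**Corollary 1.** *Either universal system has a computable initial state at which the value $C_M=\infty$ is exact and rough, but for every hyperarithmetical $g$ and all sufficiently large $n$,*
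$$\sup\{r(v,n):v\text{ is evading}\}\le2^{-g(n)}.$$
*For the same $n$, every gap satisfies $\varepsilon(n)\le2^{-g(n)}$.*

*Proof.* With $\psi$ from (F2), let
$$\mathcal D=\{f:\ \forall j\ \forall e\le j\ \forall k\ \ (\psi(e,j)=k\Rightarrow f(j)\ge k)\}.$$
This set is $\Sigma^1_1$, because the graph of $\psi$ occurs only negatively. It is nonempty, because each $f(j)$ has finitely many constraints. Take $x_0$ from Theorem 2.

For hyperarithmetical $g$, the function $j\mapsto\max_{n\le\tau(j+1)}g(n)$ is hyperarithmetical, so it equals some $\psi(e,\cdot)$. If $j\ge e$ and $\tau(j)\le n\le\tau(j+1)$, every evading control satisfies
$$r(v,n)\le r(v,\tau(j))\le2^{-\psi(e,j)}\le2^{-g(n)}.$$
Lemma 1 gives the statement about gaps. ∎

**Remark 1.** The best clearance in the game truncated at time $n$ is $\max_vr(v,n)$. At the state of Corollary 1 these numbers form a computable sequence of positive reals, so they exceed $2^{-g(n)}$ for some computable $g$. Hence, for all large $n$, no control maximizing the clearance on $[0,n]$ can be continued to an evading control. The loss arises in the passage to the projective limit.

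**Remark 2.** Up to the change of time $\tau$, Theorem 2 describes the worst case. Take any game (1) with computable data in which evasion is possible, and let $r'$ be its clearance. By Theorem 1(a) we may use its set $\mathcal G$ as $\mathcal D$. Then every evading control $v$ of the universal system, from the corresponding state, satisfies $r(v,\tau(j))\le r'(v',j)$ for some evading control $v'$ of the given game and all $j$.

**The set of initial states with a rough value.**

The same construction shows that "analytic" in Theorem 1(a) cannot be improved.

**Theorem 3.** *For either universal system and every analytic set $S\subset[0,1]$ there is a segment $\alpha\mapsto x_0(\Gamma,\alpha)$ on which $C_M=\infty$ identically, and on which this value is rough exactly for $\alpha\in S$. In particular, $E$ is not Borel.*

*Proof.* The set $\mathcal N$ of irrationals in $(0,\frac12)$ is homeomorphic to $\mathbb N^{\mathbb N}$. By (F4), $S$ is the projection of $([0,1]\times\mathcal N)\setminus O$ for some open $O\subset\mathbb R\times(0,\frac12)$. Let $\Gamma$ select all boxes $G\times[0,1]$, where $G$ is one of the following:

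- a box contained in $O$;
- $[0,1]\times\{q\}$ with rational $q\in(0,\frac12]$;
- $[0,1]\times[q,1]$ with rational $q\in(\frac12,1)$.

A point $\beta\in(0,1)^2$ lies in $U(\Gamma,\alpha)$ exactly when $\beta_1\in\mathcal N$ and $(\alpha,\beta_1)\notin O$. By (A), (B) and Lemma 1, the value is rough exactly for $\alpha\in S$. Any finitely many selected boxes miss the points with $\beta_1$ slightly above $\frac12$, so (C) gives $C_M=\infty$ for every $\alpha$. Taking $S$ non-Borel proves the last statement. ∎

Two questions remain open here: the least dimension in which Corollary 1 can hold, and whether the control set in Example 1 can be a polytope.

**References**

1. Krasovskii N. N., Subbotin A. I. *Positional Differential Games*. Moscow: Nauka, 1974 (in Russian).
2. Khlopin D. V. On extension for infinite horizon game of pursuit-evasion. *Vestnik Udmurtskogo Universiteta. Matematika*, 2011, no. 1 (in Russian).
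3. Pontryagin L. S., Mishchenko E. F. The problem of evasion in linear differential games. *Differ. Uravn.* 7 (1971), 436–445.
4. Ibragimov G., Khoussainov B., Pauly A. Computability aspects of differential games in Euclidian spaces. arXiv:1903.00688.
5. Krishna S. N., Kumar A., Somenzi F., Touri B., Trivedi A. The reach-avoid problem for constant-rate multi-mode systems. arXiv:1707.04151.
6. Fijalkow N., Ouaknine J., Pouly A., Sousa-Pinto J., Worrell J. On the decidability of reachability in linear time-invariant systems. arXiv:1802.06575.
7. Dantam M., Pouly A. On the decidability of reachability in continuous time linear time-invariant systems. arXiv:2006.09132.
8. Minsky M. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
9. Harel D. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *J. ACM* 33 (1986), 224–248.
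10. Khintchine A. Über eine Klasse linearer diophantischer Approximationen. *Rend. Circ. Mat. Palermo* 50 (1926), 170–195.
11. Urysohn P. Sur les points accessibles des ensembles fermés. *Proc. Akad. Wet. Amsterdam* 28 (1925).
12. Sacks G. E. *Higher Recursion Theory*. Springer, 1990.
13. Kechris A. S. *Classical Descriptive Set Theory*. Springer, 1995.

Mathematical Subject Classifications: 49N75, 49K40, 03D78, 03E15.
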